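# All load cases from $k$ state solves: a design-independent reduction with optimal exponent for elastic structures of bounded contrast

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replacing a continuum of load cases by a quadrature rule can create artificial minima. This paper shows that a different a priori discretization is accurate for all designs at once. We consider linear elasticity in two or three dimensions, measurable stiffness fields of contrast at most $\kappa$, and any family of loads with finite mean energy. Before the optimization, $k$ Gaussian superpositions of the loads are drawn. With high probability, the displacement gradients of all load cases can be recovered from these $k$ states by a pointwise linear formula that does not depend on the design. For every $\varepsilon>0$, the root-mean-square error is $O(k^{-1/2+\varepsilon})$, uniformly over all designs, and the same holds for the design sensitivities. No regularity in the load parameter is required. The exponent $1/2$ cannot be improved for any $\kappa>1$. The recovery coefficients are obtained by a minimax argument and are not explicit. For the expected compliance they are not needed.

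**Keywords** Infinitely many load cases · Artificial minima · Random superposition · Homogenization · Schatten classes

## 1 Introduction and problem statement

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, and $p'$ for the exponent conjugate to $p$. Cubes are axis-parallel. A cube $Q$ has center $x_Q$, side length $\ell_Q$ and concentric dilates $\lambda Q$.

We study design problems of the form

$$\min_a\ F(a)=J(a,U_a),\qquad U_a(v,x)=\nabla y(a;v)(x),\tag{1.1}$$

where $y(a;v)$ is the displacement of a body with stiffness field $a$ under the load with index $v$. Examples are the expected compliance and its sum with a multiple of the variance. One evaluation of $F$ involves infinitely many state problems.

Pflug et al. (2020) observed that a quadrature rule in $v$ can produce artificial minima, and that a safe rule is hard to choose in advance. Their wheel, optimized for eight load cases, develops eight struts. They avoid a priori discretization by the continuous stochastic gradient method, which was developed further by Grieshammer et al. (2024). For strongly convex problems, Geiersbach et al. (2026) and Nobile et al. (2025) prove rates for related methods that exploit regularity in $v$.

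We return to the question behind this work: *how many states, fixed in advance, represent all load cases for all designs?* For bounded stiffness contrast and loads of finite mean energy, we find $k$ loads with states $y_i(a)$, and design-independent functions $c_i$, such that

$$\hat U_a(v,x)=\frac1{\sqrt k}\sum_{i=1}^kc_i(x,v)\,\nabla y_i(a)(x)\tag{1.2}$$

approximates $U_a$ with error $O(k^{-1/2+\varepsilon})$ for all $a$ simultaneously (Theorem 17). The bound depends on the loads only through their mean energy. Its exponent is optimal (Theorem 20) and does not deteriorate with the contrast. The dependence of $c_i$ on $x$ is essential, since $n\gg k$ orthonormal states cannot be approximated from a $k$-dimensional space.

Random superposition of loads is an established technique, see Haber et al. (2012) and Zhang et al. (2017). Its analysis as a trace estimator covers quadratic objectives at a fixed design (Roosta-Khorasani and Ascher 2015). The uniform bounds of Saibaba and Ipsen (2025) involve covering numbers or chaining functionals of the parameter set, and their explicit versions grow with its dimension.

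The closest recovery result is that of Schäfer and Owhadi (2024). By a nonlinear procedure, they recover an elliptic solver with $N$ unknowns from polylogarithmically many solves in $N$ and the accuracy. They also recover the continuous solver as an operator on $L^2$. For loads bounded in $L^2$ this converges much faster than (1.2), but it gives no bound that is uniform over load families of finite energy.

Our proof shows that every design is nearly homogenized at most positions and scales, and uses this to bound the pointwise nuclear norm of the states of many designs. It draws on several known tools:

- subadditive effective tensors (see Armstrong et al. 2019) and oscillating test functions (Murat and Tartar 1997);
- stopping-time decompositions (David and Semmes 1993) and sparse families (Lerner and Nazarov 2019);
- the two-level splitting of Målqvist and Peterseim (2014) and the low-rank argument of Bebendorf and Hackbusch (2003).

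Section 2 introduces the reduced model, Section 3 proves its convergence, and Section 4 contains the lower bound. Section 5 lists limitations and open questions.

### 1.1 Formal statement of the problem

**Assumption 1 (Domain)** *Let $d\in\{2,3\}$ and let $\Omega\subset(0,1)^d$ be a Lipschitz domain. The clamped part $\Gamma_D\subset\partial\Omega$ is closed and nonempty, and $\mathcal H^{d-1}(\Gamma_D\cap B_r(x))\ge cr^{d-1}$ for $x\in\Gamma_D$ and $r\le1$. We set $Y=\{y\in H^1(\Omega;\mathbb R^d):y|_{\Gamma_D}=0\}$.*

**Assumption 2 (Designs and loads)** *The set $\mathcal A$ consists of all measurable fields $a$ of self-adjoint maps on symmetric matrices with $1\le a(x)\le\kappa$. They are extended by zero to skew matrices. The loads are fields $\xi_v\in L^2(\Omega;\mathbb R^{d\times d})$, measurable in $v$, on a probability space $(V,\nu)$ for which $H=L^2(V,\nu)$ is separable. Their mean energy is*

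$$\mathcal E=\int_V\|\xi_v\|^2\,d\nu<\infty .$$

The state $y\in Y$ for a load $\xi$ solves

$$\langle a\nabla y,\nabla z\rangle=\langle\xi,\nabla z\rangle\qquad\forall z\in Y .$$

Every bounded functional on $Y$ has this form, so body forces and tractions are included. We put $T_a\xi=\nabla y$ and regard $T_a$ as an operator on $L^2(\mathbb R^d)$ by restriction and extension by zero. It is self-adjoint, and uniformly bounded by Korn's inequality.

Unless stated otherwise, constants $C,c>0$ depend only on $\Omega$, $\Gamma_D$, $\kappa$ and the exponents in the statement.

## 2 Reduction by superposition

We first show that no choice of nodes and weights makes quadrature reliable for all load families.

**Example 3 (Artificial global minima)** Take $a=\rho\,\mathrm{Id}$ and minimize the expected compliance plus $(\kappa|\Omega|)^{-1}\int\rho$. Let $v$ be uniform in a ball compactly contained in $\Omega$. Let $\xi_v$ be the translate to $v$ of a smooth symmetric gradient of norm one, whose displacement is supported in $B_r(0)$.

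The compliance of load $v$ is at least $1/\int\rho|\xi_v|^2\ge1/\kappa$. It equals $1/t$ if $\rho=t$ on $B_r(v)$. Consider any rule with $n$ nodes and nonnegative weights. Comparison with the design that equals $\kappa$ on the $n$ balls and $1$ elsewhere shows that every discrete minimizer has $\int(\rho-1)\le Cnr^d$. By Jensen's inequality its true objective is at least $(1+Cnr^d)^{-1}$, which tends to $1$ as $r\to0$. The design $\rho\equiv\sqrt\kappa$ achieves $2/\sqrt\kappa$.

### 2.1 The reduced model

Let $\mathcal D$ be the set of measurable fields of linear maps $D(x):\mathbb R^k\to H$ with operator norm at most $3$. The columns of $D$ are the functions $c_i$ in (1.2). We view $U_a(x)$ as a matrix with $d^2$ columns in $H$.

**Algorithm 1** Reduction to $k$ states.

1. With an orthonormal basis $(\phi_n)$ of $H$ and independent standard normal variables $g_{in}$, set
$$\zeta_i=\sum_ng_{in}\int_V\phi_n(v)\,\xi_v\,d\nu,\qquad i=1,\dots,k.$$
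2. For a design $a$, let $Z_a(x)$ be the $k\times d^2$ matrix with rows $k^{-1/2}T_a\zeta_i(x)$.
3. Fix $D\in\mathcal D$ as in Theorem 17. Set $\hat U_a(x)=D(x)Z_a(x)$ and minimize $F_k(a)=J(a,\hat U_a)$.

The $\zeta_i$ are independent centered Gaussian fields with the same second moments as $\xi_v$.

## 3 Convergence analysis

Section 3.1 provides estimates for matrix-valued functions. Section 3.2 decomposes $T_a$ into operators to which these estimates apply. Section 3.3 derives the error bound.

### 3.1 Definitions and preliminary results

**Definition 4 (Column bounds)** Let $S_p$ denote the $\ell^p$ norm of the singular values. For a matrix field $X$, put $\|X\|_{(p)}^2=\int\|X(x)\|_{S_p}^2dx$. For a family $\mathcal T$ of operators on $L^2(\mathbb R^d)$, let $[\mathcal T]_p$ be the least constant with

$$\|[T_1f_1,\dots,T_nf_n]\|_{(p)}\le[\mathcal T]_p\,\|[f_1,\dots,f_n]\|_{(p)}$$

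for all $m,n$, all $T_l\in\mathcal T$ and all columns $f_l\in L^2(\mathbb R^d;\mathbb R^m)$. Each operator acts on every entry of its column.

This quantity is submultiplicative, passes to convex hulls, and satisfies $[\mathcal T^*]_p=[\mathcal T]_{p'}$. Bounds for two values of $p$ can be interpolated. Operators on tensor fields are treated component by component.

Below, $\mathsf E_j$ averages over the cubes of level $j$ in a dyadic grid, and $M$ is the Hardy–Littlewood maximal operator.

**Lemma 5 (Known results)**

*(a) There is $q\in(2,3)$ such that the $T_a$, $a\in\mathcal A$, are uniformly bounded on $L^q$.*

*(b) Let $1<p<\infty$. Fourier multipliers that are smooth away from $0$ and homogeneous of degree zero are bounded for $\|\cdot\|_{(p)}$, independently of the matrix size. For independent random signs $s_j$,*
$$\mathbb E\Big\|\sum_j s_j\mathsf E_jX_j\Big\|_{(p)}\le C\,\mathbb E\Big\|\sum_j s_jX_j\Big\|_{(p)}.$$

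*(c) For positive semidefinite matrix fields $B_j$ and $1\le u<\infty$,*
$$\int\operatorname{tr}\Big(\sum_j\mathsf E_jB_j\Big)^u\le C_u\int\operatorname{tr}\Big(\sum_j B_j\Big)^u.$$

*Proof* Part (a) is Meyers' estimate for systems with mixed boundary conditions (Haller-Dintelmann et al. 2016). Part (b) consists of the Mihlin and Stein inequalities in the UMD space $S_p$ (Hytönen et al. 2016, Chaps. 4 and 5). Part (c) is the dual Doob inequality of Junge (2002). □

We fix $q$ so that (a) also holds on the fully clamped unit cube. We call $y\in Y$ *harmonic* in an open set if $\langle a\nabla y,\nabla z\rangle=0$ for all $z\in Y$ that vanish outside a compact subset of it.

**Lemma 6 (Harmonic displacements)** *Let $R$ be a cube with $\ell_R\le1$, and let $\lambda>1$.*

*(a) If $y\in Y$ is harmonic in $\lambda R$, then $|R|^{1/2-1/q}\|\nabla y\|_{L^q(R)}\le C_\lambda\|\nabla y\|$. On the space of such $y$, the map $\nabla y\mapsto1_R\nabla y$ has singular values $s_n\le C_\lambda n^{-3}$.*

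*(b) The same holds for $y\in H^1(\lambda R)$ with $\operatorname{div}(a\nabla y)=0$, with $\|\nabla y\|$ taken over $\lambda R$. If instead $\operatorname{div}(a\nabla y)=\operatorname{div}\zeta+f$, the $L^q$ bound holds with the additional term $C_\lambda|R|^{1/2}(\|\zeta\|_\infty+\ell_R\|f\|_\infty)$.*

*Proof* (a) Extend $y$ to $H^1(\mathbb R^d)$ by a fixed bounded operator. Put $z=y$ if $\overline{\lambda R}$ meets $\Gamma_D$. Otherwise, let $z$ be $y$ minus its mean over $\lambda R$. The Sobolev–Poincaré inequality, with Assumption 1 in the first case, gives
$$\|z\|_{L^q(\lambda R)}\le C\ell_R|R|^{1/q-1/2}\|\nabla y\|.$$
For a cutoff $\chi$ supported in $\lambda R$ we have $\chi z\in Y$ and
$$\langle a\nabla(\chi z),\nabla w\rangle=\langle a(z\otimes\nabla\chi),\nabla w\rangle-\langle a\nabla y,w\otimes\nabla\chi\rangle\qquad\forall w\in Y.$$
By the Sobolev embedding of $W^{1,q'}$, the right side is at most $C|R|^{1/q-1/2}\|\nabla y\|\|\nabla w\|_{L^{q'}}$. Lemma 5(a) yields the $L^q$ bound.

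Next, the symmetry of $a$ gives
$$\langle a\nabla(\chi z),\nabla(\chi z)\rangle=\langle a\nabla z,\nabla(\chi^2z)\rangle+\langle a(z\otimes\nabla\chi),z\otimes\nabla\chi\rangle.\tag{3.1}$$
Hence $\|\nabla(\chi z)\|\le C\|z\otimes\nabla\chi\|$ by Korn's inequality. Choose cutoffs $\chi_0,\dots,\chi_9$, each equal to one on the support of the next, with $\chi_9=1$ on $R$. Divide $\lambda R$ into $n^d$ equal cubes, and require the extensions of all $\chi_jz$ to have mean zero on each of them. These are at most $Cn^d$ linear conditions. Under them, Poincaré's inequality gives $\|\nabla(\chi_{j+1}z)\|\le Cn^{-1}\|\nabla(\chi_jz)\|$. Thus $\|1_R\nabla y\|\le Cn^{-9}\|\nabla y\|$, and $9/d\ge3$.

(b) Rescale $\lambda R$ to the unit cube, subtract the mean of $y$, and repeat the argument there. The data add $\langle\zeta,\nabla(\chi w)\rangle-\langle f,\chi w\rangle$ to the equation for $\chi z$. □

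**Lemma 7 (Averages of positive matrices)** *Let $1<r<\infty$ and $\varepsilon>0$. For positive semidefinite $m\times m$ fields $B_j$,*
$$\Big\|\sum_j\mathsf E_jB_j\Big\|_{L^r(S_\infty)}\le Cm^\varepsilon\Big\|\sum_jB_j\Big\|_{L^r(S_\infty)} .$$

*Proof* Put $f=\|\sum B_j\|_{S_\infty}$ and take $u>\max(r,1/\varepsilon)$. For $t>0$, replace each $B_j$ by its mean on every maximal dyadic cube where the mean of $f$ exceeds $t$. This leaves $\sum\mathsf E_jB_j$ unchanged outside these cubes. The new sum $\sum B_j$ has norm at most $2^dt$ on the cubes, and norm $f\le t$ outside. Chebyshev's inequality and Lemma 5(c) give
$$\Big|\Big\{\big\|\textstyle\sum\mathsf E_jB_j\big\|_{S_\infty}>m^{1/u}t\Big\}\Big|\le C|\{Mf>t\}|+Ct^{-u}\int_{f\le t}f^u .$$
Integrate against $t^{r-1}dt$. □

**Definition 8 (Sparse operators)** For a cube $Q$, put
$$\|\alpha\|_{Q,r,N}=|Q|^{1/2-1/r}\big\|(1+|x-x_Q|/\ell_Q)^N\alpha\big\|_{L^r}.$$
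A finite family of cubes $(Q_i)$, possibly with repetitions, is *sparse* if there are disjoint sets $E_i\subset Q_i$ with $|E_i|\ge\eta|Q_i|$. Here $\eta>0$ is a small constant that depends only on $d$. With $e_i=|E_i|^{-1/2}1_{E_i}$, let $\mathcal S_r$ consist of all operators
$$Af=\sum_i\langle\alpha_i,f\rangle e_i,\qquad\|\alpha_i\|_{Q_i,r,7}\le1,$$
associated with sparse families.

**Lemma 9 (Bounds for sparse operators)**

*(a) $[\mathcal S_\infty]_p<\infty$ for $1<p<\infty$.*

*Let $r>2$, $\varepsilon>0$ and $A_l\in\mathcal S_r$. Let $(\pi_l)$ be a probability vector, and let $\varphi,f_l\in L^2(\mathbb R^d;\mathbb R^m)$. Then:*

*(b) $\|[\sqrt{\pi_l}A_l\varphi]_l\|_{(1)}\le Cm^\varepsilon\|\varphi\|$.*

*(c) $\|[A_l^*f_l]_l\|_{(1)}\le Cm^\varepsilon\|[f_l]_l\|_{(1)}$.*

*(d) For $u$ close to $2$, the tuples $(A_l)$ and $(A_l^*)$ act with norm at most $C$ on $L^2(\mathbb R^d;\ell^u)$.*

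*Proof* *Reduction.* Split $\alpha_i$ into its parts on $Q_i$ (index $t=0$) and on $2^tQ_i\setminus2^{t-1}Q_i$ (index $t\ge1$). Each $2^tQ_i$ lies in a cube $R_i$ of comparable size from one of $3^d$ shifted dyadic grids. For fixed $t$ and a fixed grid we obtain an operator
$$f\mapsto\sum_i1_{E_i}\operatorname{avg}_{R_i}(b_if),\qquad(\operatorname{avg}_{R_i}|b_i|^r)^{1/r}\le C2^{t(d-7)}.\tag{3.2}$$

Order the $R_i$ by decreasing size. Let $R_i^s$ be the set of points of $R_i$ that lie in exactly $s$ later cubes. For fixed $s$, these sets are disjoint. By sparseness, the later cubes inside $R_i$ have total volume at most $C2^{td}|R_i|$. So at most half of $R_i$ is covered $2C2^{td}$ times or more. The set covered at least a given number of times is a disjoint union of later cubes, so this bound can be iterated:
$$|R_i^s|\le C\exp(-c2^{-td}s)|R_i|.$$

Restrict $b_i$ to $R_i^s$. For fixed $r_1\in(2,r)$, its normalized $L^{r_1}$ norm is then at most $C2^{t(d-7)}\exp(-c2^{-td}s)$. These numbers are summable in $s$ and $t$, because $2d<7$.

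For (b)–(d) we may therefore assume that all $A_l$ have the form (3.2) in one grid, that $\operatorname{avg}_{R_i}|b_i|^{r_1}\le1$, and that the $b_i$ of each operator have disjoint supports. Put $\theta=1-2/r_1$. For $f\ge0$, Hölder's inequality gives
$$\operatorname{avg}_{R_i}(b_i^2f^\theta)\le(Mf)^\theta\quad\text{on }R_i.\tag{3.3}$$

(a) Fix $t$, $s$ and the grid, and normalize so that $|b_i|\le1$. The tuple of operators acts in three steps:

1. Replace column $l$ by one column for each level $j$, multiplied by the sum of the $b_i$ of that level.
2. Apply $\mathsf E_j$ to the columns of level $j$.
3. Multiply by the indicators of the corresponding $E_i$ and add over $j$.

By disjointness, steps 1 and 3 are pointwise right multiplications by contractions. Step 2 is bounded by Lemma 5(b), since signs on separate columns do not change singular values. For $p=2$, the Cauchy–Schwarz inequality gives the better bound $C\exp(-c2^{-td}s)$. Interpolation gives a bound of this form for every $1<p<\infty$. We then sum as above.

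(b) Choose a measurable contraction $[w_l(x)]_l$ that attains the nuclear norm by duality. The square of that norm is at most $\sum_l(w_l\cdot A_l\varphi)^2$. Put $\Phi=|\varphi|^{-\theta}\varphi\varphi^*$ and
$$B_j(x)=(M|\varphi|)^\theta\sum w_lw_l^*,$$
where the sum is over those $l$ for which $A_l$ uses a cube of level $j$ at $x$. By Cauchy–Schwarz and (3.3),
$$\int\sum_l(w_l\cdot A_l\varphi)^2\le\int\sum_j\operatorname{tr}(B_j\mathsf E_j\Phi)\le\int|\varphi|^{2-\theta}\Big\|\sum_j\mathsf E_jB_j\Big\|_{S_\infty}.$$
We have $\sum B_j\le(M|\varphi|)^\theta I$. Hölder's inequality and Lemma 7 with exponent $2/\theta$ bound the last integral by $Cm^\varepsilon\|\varphi\|^2$.

(c) By duality, it suffices to bound $[A_lw_l]_l$ in $\|\cdot\|_{(\infty)}$. Put $f=\|[w_l]_l\|_{S_\infty}$. Let $O_{lj}$ be the union of the supports of the level-$j$ functions $b_i$ of $A_l$, and set $B_j=f^{-\theta}\sum_l1_{O_{lj}}w_lw_l^*$. Then $\sum B_j\le f^{2-\theta}I$. By Cauchy–Schwarz and (3.3),
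$$\sum_l(A_lw_l)(A_lw_l)^*\le(Mf)^\theta\sum_j\mathsf E_jB_j .$$
Apply Hölder's inequality and Lemma 7 with exponent $2/(2-\theta)$.

(d) We have $|A_lf|\le(M|f|^{r_1'})^{1/r_1'}$ with $r_1'<2$. The claim follows from the vector-valued maximal inequality of Fefferman and Stein (1971) and duality. □

**Definition 10 (Remainders)** An operator $S$ on $L^2$ is a *remainder at $Q$* if its singular values satisfy $s_n\le Cn^{-3}$ and
$$\|Sf\|_{Q,q,28}+\|S^*f\|_{Q,q,28}\le C\|f\|.$$

Define $q_1\in(2,q)$ by $1/q_1=3/8+1/(4q)$. Hölder's inequality gives
$$\|\alpha\|_{Q,q_1,7}\le\|\alpha\|^{3/4}\|\alpha\|_{Q,q,28}^{1/4}.\tag{3.4}$$

**Lemma 11 (Sums of remainders)** *A sum of remainders at the cubes of a sparse family is $C$ times a countable convex combination of operators $A_1^*A_2$ with $A_1,A_2\in\mathcal S_{q_1}$.*

*Proof* By (3.4), both singular vectors belonging to $s_n$ have $\|\cdot\|_{Q,q_1,7}$ norm at most $Cs_n^{-1/4}$. Moreover $\sum s_n^{1/2}\le C$. So each remainder is $C$ times the expectation of a random rank-one operator $\beta\otimes\alpha$ whose factors have norm at most one. For every realization, $\sum_i\beta_i\otimes\alpha_i=A_1^*A_2$, because the $e_i$ are orthonormal. □

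### 3.2 Decomposition of the solution operator

Fix $a\in\mathcal A$. We use three small parameters. First $\gamma$ is chosen in Lemma 13, then $\delta$ in Proposition 15, and finally $h\to0$. Constants never depend on $a$ or $h$. Until $\delta$ is fixed, any dependence on it is indicated.

**Effective tensors.** A dyadic cube is *interior* if its closure lies in $\Omega$. It is a *boundary cube* if its closure meets $\partial\Omega$. For interior $Q$, define a constant tensor $a_Q$ by
$$a_Q\Theta:\Theta=\min\{\operatorname{avg}_Q(a\nabla w:\nabla w):\ w\in\Theta x+H_0^1(Q;\mathbb R^d)\}.\tag{3.5}$$
It obeys the same bounds as $a$. The minimizer has mean gradient $\Theta$ and mean stress $a_Q\Theta$.

Let $Q$ be partitioned into finitely many dyadic cubes $R$. Gluing minimizers shows that $|Q|a_Q\le\sum|R|a_R$. In the Frobenius norm, this implies
$$\sum_R|R|\,|a_R-a_Q|^2\le\sum_R|R|\,(|a_R|^2-|a_Q|^2).\tag{3.6}$$

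Let $\mathcal B$ contain the boundary cubes and the maximal interior cubes. Recursively, for each interior $B\in\mathcal B$, add the maximal dyadic $R\subset B$ with $|a_R-a_B|>\delta$. Then
$$\sum_{B\in\mathcal B,\,B\subset Q}|B|\le C\delta^{-2}|Q|\qquad\text{for every dyadic }Q.\tag{3.7}$$
For boundary cubes, this holds because $\partial\Omega$ is Lipschitz. For the others, truncate at a finite level and add (3.6) over successive generations. The right sides telescope, and each newly added $R$ contributes at least $\delta^2|R|$ on the left.

**The recursion.** Starting with $[0,1)^d$, we subdivide cubes as follows and discard those that miss $\Omega$.

- If $\ell_Q\le100h/\gamma$, then $Q$ is *terminal*.
- Otherwise, $Q$ is *halved* into $2^d$ children if it is a boundary cube, or if it strictly contains some $B\in\mathcal B$ with $\ell_B/\delta>\gamma\ell_Q/100$.
- Otherwise, $Q$ is *regular*. Its children are the maximal dyadic $W\subset Q$ with $\ell_W\le\inf_W\sigma$, where
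$$\sigma(x)=\max\Big\{h,\ \gamma\operatorname{dist}(x,\tfrac78Q),\ \sup_{B\in\mathcal B,\,B\subsetneq Q}\big(\ell_B/\delta-\gamma\operatorname{dist}(x,B)\big)\Big\}.$$

The recursion is finite, and the terminal cubes have sides comparable to $h$.

In a regular cube, $\sigma$ is $\gamma$-Lipschitz. Hence $\ell_W\le\sigma\le3\ell_W$ on each child $W$, and touching children have comparable sides. Children with $5W\not\subset Q$ have sides comparable to $\gamma\ell_Q$. The union $Q^\circ$ of the other children has distance at least $c\gamma\ell_Q$ from $\partial Q$. Finally,
$$|a_R-a_Q|\le2\delta\qquad\text{for dyadic }R\subset W\text{ with }\ell_R>3\delta\ell_W.\tag{3.8}$$
Indeed, $\sigma\le3\ell_W$ prevents such an $R$ from lying in any $B\in\mathcal B$ with $B\subsetneq Q$.

**Lemma 12 (Packing)** *The descendants of any cube $Q_0$ of the recursion have total volume at most $C_\delta|Q_0|$.*

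*Proof* Let $\Sigma$ be this total volume, including $Q_0$. A halved cube contains a member of $\mathcal B$ of comparable size, with a constant depending on $\delta$. By (3.7), the children of halved cubes contribute at most $C_\delta|Q_0|$. Terminal cubes are disjoint and contribute at most $|Q_0|$.

The children of a regular $Q$ that miss $\frac78Q$ have total volume at most $|Q|/3$. Any other nonterminal child contains a point where $\sigma$ equals the term of some $B\subsetneq Q$. This child lies in $C_\delta B$, and we charge it to $B$. In this case $\sigma\le2\ell_B/\delta$ on $B$, so no descendant of $Q$ that strictly contains $B$ is regular. Each $B$ is therefore charged from only one $Q$. By (3.7), $\Sigma\le C_\delta|Q_0|+\Sigma/3$. □

The volume of successive generations below a cube $W$ is nonincreasing. So there is $L=L(\delta)$ such that the $L$th generation covers at most half of $W$. Removing this generation from each $W$ gives disjoint sets, provided the generations of the cubes $W$ are congruent modulo $L$.

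Hence *each residue class of generations is sparse*, even if every cube is repeated a number of times bounded in terms of $d$. This fixes $\eta$, independently of $\delta$.

**Two-level splitting.** Fix a finite $\delta$-net $\mathcal N$ of the constant admissible tensors. For regular $Q$, choose $\bar a\in\mathcal N$ with $|\bar a-a_Q|\le\delta$. Put $a'=a$ in $Q$ and $a'=\bar a$ outside. For $b\in\{a',\bar a\}$, let $\tilde T_b$ be the solution operator on $\{y\in H^1_{\rm loc}(\mathbb R^d;\mathbb R^d):\nabla y\in L^2\}$. Korn's inequality holds on this space, and $\tilde T_{\bar a}$ is a multiplier as in Lemma 5(b), with bounds uniform in $\bar a$.

The *cells* are the children of $Q$ and the exterior $\mathbb R^d\setminus Q$. We assign center $x_Q$ and side $\ell_Q$ to the exterior. The *core* of a child $W$ is $\frac12W$. The core of the exterior is a cube of side $\ell_Q$ adjacent to $Q$.

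Choose a smooth partition of unity $(\chi_W)$ with these properties:

- $\chi_W=1$ on the core of $W$, and the exterior function equals $1$ outside $Q$;
- $\chi_W$ is supported in the interior of the union of the cells touching $W$;
- on a child $W'$, derivatives of order $j\le2$ are bounded by $C(d)\ell_{W'}^{-j}$.

Let $y_W$ be the mean of $y$ over the core of $W$. Then $Py=\sum\chi_Wy_W$ is a projection that preserves constants.

On a child $W$ we have $\nabla Py=\sum_{W'}(y_{W'}-y_W)\otimes\nabla\chi_{W'}$, and outside $Q$ this gradient vanishes. A difference of two means is an integral of $\nabla y$ along segments joining the cores. Thus
$$\nabla Py=\sum_ig_i\langle\psi_i,\nabla y\rangle .$$
Each index $i$ belongs to a child $W_i$, with at most $C(d)$ indices per child. The fields $g_i$ and $\psi_i$ are supported in $W_i$ and $CW_i$, respectively, and are bounded by $C|W_i|^{-1/2}$. Here $C$ may depend on $\gamma$. Each $\langle\psi_i,\nabla y\rangle$ is a multiple of a component of some $y_{W'}-y_{W_i}$. Let $\mathbf g$ and $\boldsymbol\psi$ be the maps that send the $i$th unit vector to $g_i$ and $\psi_i$.

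Let $T_b^f$ be the Galerkin solution operator on $\ker P$, and put
$$K_b=\mathbf g^*(b-bT_b^fb)\mathbf g .$$
Eliminating $\ker P$ leaves the Schur complement $\mathsf S_b=\nabla^*\boldsymbol\psi K_b\boldsymbol\psi^*\nabla$, which is positive definite on $\operatorname{ran}P$ modulo constants. With $G_b=\boldsymbol\psi^*\nabla\mathsf S_b^{-1}\nabla^*\boldsymbol\psi$, block elimination reads
$$\tilde T_b=T_b^f+(I-T_b^fb)\,\mathbf g\,G_b\,\mathbf g^*(I-bT_b^f).\tag{3.9}$$
Since $\boldsymbol\psi^*T_b^f=0$, formula (3.9) and the resolvent identity for $\mathsf S_b$ give
$$G_{\bar a}=\boldsymbol\psi^*\tilde T_{\bar a}\boldsymbol\psi,\qquad G_{a'}=G_{\bar a}+G_{\bar a}(K_{\bar a}-K_{a'})G_{a'}.\tag{3.10}$$

If $y\in\ker P$ and $\nabla y=T_b^f\xi$, then testing with $z-Pz$ shows that
$$\langle b\nabla y-\xi,\nabla z\rangle=\sum_W\mu_W\cdot z_W,\qquad\mu_W=\int(b\nabla y-\xi)\nabla\chi_W .\tag{3.11}$$
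So $y$ solves the state equation up to constant body forces on the cores. We measure the separation of two cells by
$$\rho(W,W')=\frac{\ell_W+\ell_{W'}+|x_W-x_{W'}|}{\min(\ell_W,\ell_{W'})}.$$

**Lemma 13 (Decay)** *If $\gamma$ is small enough in terms of $\kappa$, then for $b\in\{a',\bar a\}$:*

*(a) $|(K_b)_{ii'}|\le C\rho(W_i,W_{i'})^{-40}$.*

*(b) $\|1_{3Q}(I-T_b^fb)g_i\|_{W_i,q,28}\le C$.*

*(c) For every child $W\subset Q^\circ$, the operator $S_W=1_W(T^f_{a'}1_{3Q}-T_a1_{3W})$ is a remainder at $W$.*

*Proof* Let $\xi$ be supported in a child $W_0$, and let $y\in\ker P$ satisfy $\nabla y=T_b^f\xi$. Let $n(W)$ be the length of a shortest chain of touching cells from $W_0$ to $W$, and put $\omega=\sum e^{c_0n(W)}\chi_W$. Since $\omega$ is constant on each core, $\omega y$ and $\omega^2y$ lie in $\ker P$. Poincaré's inequality on the children gives
$$\|y\otimes\nabla\omega\|\le C(d)\,c_0\|\nabla(\omega y)\|.$$
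For small $c_0=c_0(\kappa)$, identity (3.1) and Korn's inequality now yield $\|\omega\nabla y\|\le C\|\xi\|$.

Between the centers of touching children, $\sigma$ changes by a factor of at most $1+C(d)\gamma$. A shortest chain passes through the exterior at most once. Therefore $\rho(W,W_0)\le C_\gamma(1+n(W))e^{C(d)\gamma n(W)}$. Fixing $\gamma$ small enough, we obtain
$$\|1_WT_b^f\xi\|\le C\rho(W,W_0)^{-40}\|\xi\|.\tag{3.12}$$
This proves (a).

For (b), take $\xi=bg_i$. Cover each child, and $3Q\setminus Q$, by boundedly many smaller cubes of comparable size. Apply Lemma 6(b) on these cubes, using (3.11) and (3.12). A cell $W$ contributes at most $C\rho(W,W_i)^{28+d/2-40}$ to the norm. At most $Ct^{2d}$ cells have $\rho\le t$, so the contributions are summable.

For (c), note that $a'=a$ on $5W$. On $3W$, the field $(T^f_{a'}1_{3Q}-T_a1_{3W})\xi$ is the gradient of a displacement loaded only by the forces in (3.11). Boundedly many of them act there, and they all vanish on a subspace of bounded codimension. Lemma 6(b) gives both the singular value bound and the bound for $S_W\xi$.

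For $\beta$ supported in $W$, we have $S_W^*\beta=1_{3Q}T^f_{a'}\beta-1_{3W}T_a\beta$. On $3W$, apply Lemma 6(b) to the difference of the two displacements in $5W$. Outside $3W$, argue as in (b), using cubes whose doubles avoid $W$. □

**Lemma 14 (Homogenization)** *There is a function $\tau(\delta)$, independent of $a$, $h$ and $Q$ and tending to $0$ as $\delta\to0$, such that $|(K_{a'}-K_{\bar a})_{ii'}|\le\tau(\delta)$ for all $i,i'$.*

*Proof* Suppose the claim fails along a sequence $\delta_n\to0$. By Lemma 13(a), $\rho(W_i,W_{i'})$ stays bounded. Rescale $W_i$ to the unit cube. Only finitely many configurations of cells can occur within a given chain distance of it. By a diagonal argument, each such configuration is eventually constant. We may also assume that its functions $\chi_W$ converge in $C^1$, so that $g_i$ and $g_{i'}$ converge in $L^2$, and that $\bar a_n\to\bar a$. Let $g$ be the limit of $g_i$.

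Let $y_n\in\ker P$ satisfy $\nabla y_n=T^f_{a_n'}a_n'g_i$, and put $t_n=a_n'(g_i-\nabla y_n)$. Then $(K_{a_n'})_{ii'}=\langle t_n,g_{i'}\rangle$. Pass to weak limits $y$ and $t$ on the union of the limiting cells. We claim that
$$t=\bar a(g-\nabla y).\tag{3.13}$$

On the exterior cell this is immediate. On a limiting child $W$, let $w_n$ be the minimizer in (3.5) for a fixed $\Theta$. Glue the minimizers on any fixed dyadic partition of $W$. By (3.8), the energy of the glued function exceeds that of $w_n$ by $o(1)$, so their difference tends to zero in $H^1$. Taking means over the cubes of the partition shows that
$$\nabla w_n\rightharpoonup\Theta,\qquad a_n'\nabla w_n\rightharpoonup\bar a\Theta .$$
In $W$, the field $a_n'\nabla w_n$ is divergence free, and $\operatorname{div}t_n$ is bounded by (3.11). We may thus apply the div–curl lemma to both sides of
$$t_n:\nabla w_n=(g_i-\nabla y_n):a_n'\nabla w_n .$$
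This gives $t:\Theta=(g-\nabla y):\bar a\Theta$, which is (3.13).

Repeating the construction with $\bar a_n$ in place of $a_n'$ gives limits $y^0$ and $t^0=\bar a(g-\nabla y^0)$. The difference $z=y-y^0$ has finite energy and mean zero on every core. For a finite set $\mathcal F$ of limiting cells, $z_{\mathcal F}=z\sum_{W\in\mathcal F}\chi_W$ lies in $\ker P$ for all large $n$. Hence $\langle t-t^0,\nabla z_{\mathcal F}\rangle=0$.

As $\mathcal F$ exhausts the cells, Poincaré's inequality on the children gives $\nabla z_{\mathcal F}\to\nabla z$ in $L^2$. It follows that $\langle\bar a\nabla z,\nabla z\rangle=0$, so $t=t^0$. The two matrix entries have the same limit, a contradiction. □

**Proposition 15 (Decomposition)** *Let $1<p<2$. There is a finite list of operator families $\mathcal G_1,\dots,\mathcal G_N$, with $[\mathcal G_n]_u\le C$ for $p\le u\le p'$, with the following property. For every $a\in\mathcal A$, each component of $T_a$ is a strong limit of sums of $N$ terms, where the $n$th term is $C$ times a countable convex combination of operators*
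$$A_1^*GA_2,\qquad A_1,A_2\in\mathcal S_{q_1},\quad G\in\mathcal G_n .$$

*Proof* Put $N_Q=1_QT_a1_{3Q}$. For the initial cube, $N_Q=T_a$. We expand $N_Q$ along the recursion.

*Children of comparable size.* Let $W$ be a child of a halved cube $Q$, or a child of a regular cube $Q$ with $W\not\subset Q^\circ$. Then
$$1_WN_Q-N_W=1_WT_a1_{3Q\setminus3W}$$
is a remainder at $W$ by Lemma 6(a). For the adjoint, cover $3Q\setminus3W$ by boundedly many cubes of side $\ell_W$ whose doubles avoid $W$.

*The other children of a regular cube.* The operator $1_{Q^\circ}(T_a-\tilde T_{a'})1_{3Q}$ is a remainder at $Q$. Indeed, the difference of the two displacements is harmonic in $Q$, so Lemma 6 applies on boundedly many cubes covering $Q^\circ$. For the adjoint, the difference is again harmonic in $Q$, and each displacement separately is harmonic outside $\overline{Q^\circ}$.

By (3.9) and Lemma 13(c), we conclude that for regular $Q$,
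$$N_Q=\sum_{W\text{ child}}N_W+\text{remainders}+1_{Q^\circ}(I-T^f_{a'}a')\mathbf g\,G_{a'}\,\mathbf g^*(I-a'T^f_{a'})1_{3Q}.\tag{3.14}$$

*Terminal cubes.* Replace $N_Q\xi$ by $N_Q(\operatorname{avg}_Q\xi)$. The new operator has rank at most $d^2$ and is a remainder by Lemma 5(a). The total squared error is at most $C\sum_Q\|\xi-\operatorname{avg}_Q\xi\|^2_{L^2(3Q)}$. This tends to zero with $h$, because the cubes $3Q$ have bounded overlap.

*Summation.* Split all remainders by their generation modulo $L$. Lemma 11 then gives terms of the required form with $G=I$.

It remains to sum the last terms in (3.14). Group the regular cubes by $\bar a\in\mathcal N$ and by their generation modulo $L$. This list of classes does not depend on $a$ or $h$. Within one class, the cubes $W_i$ of all its members form a sparse family. Identify the $i$th unit vector with $e_i$. By Lemma 13(b) and (3.4), the sum over the class has the form $CA_1^*GA_2$, where $G=\bigoplus_QG_{a'}$.

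Put $G_0=\bigoplus_QG_{\bar a}$ and $K=\bigoplus_Q(K_{\bar a}-K_{a'})$. With independent signs $s_Q$, the operator
$$A_sf=\sum_Qs_Q\sum_{i\text{ of }Q}\langle\psi_i,f\rangle e_i$$
lies in $C\mathcal S_\infty$. By (3.10), $G_0=\mathbb E[A_s\tilde T_{\bar a}A_s^*]$. For fixed $\bar a$, Lemmas 5(b) and 9(a) show that the family of all such $G_0$ has column bound at most $C$ for $u=p$ and $u=p'$.

By Lemmas 13(a) and 14, $|K_{ii'}|\le C\tau(\delta)^{1/2}\rho(W_i,W_{i'})^{-20}$. Only indices of the same $Q$ interact. Hence the functions $\alpha_i=\sum_{i'}K_{ii'}e_{i'}$ satisfy $\|\alpha_i\|_{W_i,\infty,7}\le C\tau(\delta)^{1/2}$, that is, $K\in C\tau(\delta)^{1/2}\mathcal S_\infty$.

None of these constants depends on $\delta$; only the number of classes does. We can therefore fix $\delta$ so that the operators $KG_0$ have column bound at most $1/2$ for $u=p$ and $u=p'$. By (3.10),
$$G=\sum_{n\ge0}G_0(KG_0)^n .$$
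Thus the operators $G$ of a given class form a column-bounded family. Interpolation covers $p\le u\le p'$. □

**Theorem 16 (Joint estimate for many designs)** *Let $\varepsilon>0$. Let $\pi$ be a finitely supported probability measure on $\mathcal A$, and let $\xi_1,\dots,\xi_m$ be loads. Let $X_\pi(x)$ be the matrix whose $i$th row lists the components of $\sqrt{\pi(a)}\,T_a\xi_i(x)$ for all $a$. Then*
$$\|X_\pi\|_{(1)}\le Cm^\varepsilon\Big(\sum_i\|\xi_i\|^2\Big)^{1/2}.\tag{3.15}$$
*Moreover, there is $u>2$, independent of $\pi$, such that every load $\xi$ satisfies*
$$\int\Big(\sum_a\pi(a)|T_a\xi|^u\Big)^{2/u}\le C\|\xi\|^2.\tag{3.16}$$

*Proof* By Proposition 15 and the triangle inequality, it suffices to consider tuples of operators $A_1^*GA_2$ with all $G$ in one family. Apply, in this order:

1. Lemma 9(b), followed by $\|\cdot\|_{(p)}\le\|\cdot\|_{(1)}$;
2. the column bound for $G$;
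3. the inequality $\|\cdot\|_{(1)}\le m^{1-1/p}\|\cdot\|_{(p)}$, followed by Lemma 9(c).

Taking $p$ close to $1$ gives (3.15).

Applied to diagonal matrices, a column bound with exponent $u$ implies a bound on $L^2(\ell^u)$. Together with Lemma 9(d) and the input $(\pi(a)^{1/u}\xi)_a$, this gives (3.16). □

### 3.3 Convergence result

We write $U_a'b$ and $\hat U_a'b$ for the derivatives in the direction of a bounded field $b$ of self-adjoint maps on symmetric matrices.

**Theorem 17 (Main theorem)** *Let Assumptions 1 and 2 hold, and let $\varepsilon>0$. There is $C=C(\Omega,\Gamma_D,\kappa,\varepsilon)$ such that the following holds for all $k\ge1$ and $\beta\in(0,1)$. With probability at least $1-\beta$ over $\zeta_1,\dots,\zeta_k$, there exists $D\in\mathcal D$ with*
$$\sup_{a\in\mathcal A}\Big(\|U_a-\hat U_a\|+\sup_{\|b\|_\infty\le1}\|U_a'b-\hat U_a'b\|\Big)\le C\sqrt{\mathcal E/\beta}\ k^{-1/2+\varepsilon}.$$
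*The norms are those of $L^2(V\times\Omega)$.*

*Proof* *Step 1: the coefficients.* For a finitely supported probability measure $\pi$ on $\mathcal A$, form the block rows $U_\pi=[\sqrt{\pi(a)}U_a]_a$ and $Z_\pi=[\sqrt{\pi(a)}Z_a]_a$. Put
$$R_\pi=(U_\pi^*U_\pi-7Z_\pi^*Z_\pi)_+,\qquad\Delta=\sup_\pi\int\operatorname{tr}R_\pi\,dx,$$
where $(\cdot)_+$ is the positive part of a symmetric matrix. The quantity $\Delta$ is continuous in $(\zeta_i)$, hence measurable.

Set $B=7Z_\pi^*Z_\pi+R_\pi\ge U_\pi^*U_\pi$, and let $B^\dagger$ be its pseudoinverse. Then $D_\pi=7U_\pi B^\dagger Z_\pi^*$ has norm at most $\sqrt7$. Also $U_\pi-D_\pi Z_\pi=U_\pi B^\dagger R_\pi$ has squared $S_2$ norm at most $\operatorname{tr}R_\pi$. Thus
$$\min_{D\in\mathcal D}\sum_a\pi(a)\|U_a-DZ_a\|^2\le\Delta\qquad\text{for every }\pi.$$

The set $\mathcal D$ is convex and weakly compact in $L^2(\Omega;H^k)$. The sum is affine in $\pi$ and convex in $D$. It is strongly continuous on $\mathcal D$ by dominated convergence, hence weakly lower semicontinuous. The minimax theorem of Fan (1953) provides one $D$ with
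$$\sup_{a\in\mathcal A}\|U_a-DZ_a\|^2\le\Delta .$$

*Step 2: symmetrization.* Let $\tilde Z_\pi$ be formed from $k$ further independent loads $\zeta_{k+1},\dots,\zeta_{2k}$. Then $U_\pi^*U_\pi=\mathbb E\tilde Z_\pi^*\tilde Z_\pi$. Stack $Z_\pi$ and $\tilde Z_\pi$ into a matrix $X_\pi$ with $2k$ rows. Since $\operatorname{tr}(\cdot)_+$ is convex,
$$\mathbb E\Delta\le\mathbb E\sup_\pi\int\operatorname{tr}\big(X_\pi^*(I-8\mathsf P)X_\pi\big)_+,\tag{3.17}$$
where $\mathsf P$ projects onto the first $k$ coordinates. By rotation invariance of the Gaussian loads, we may instead take $\mathsf P$ to be an independent, uniformly distributed orthogonal projection of rank $k$.

Condition on the $2k$ loads. The integrals in (3.17) are equicontinuous in $\mathsf P$. We can therefore choose almost maximizing measures $\pi(\mathsf P)$ that take finitely many values. Put $\bar\pi=\mathbb E_{\mathsf P}\pi(\mathsf P)$.

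*Step 3: random sections.* By concentration on the sphere and a net argument (Vershynin 2018), there are $\vartheta,c>0$ with the following property. For each subspace of $\mathbb R^{2k}$ of dimension at most $\vartheta k$, we have $|\mathsf Pw|\ge|w|/2$ on the whole subspace, except with probability $2e^{-ck}$.

Let $\Pi(x)$ project onto the left singular vectors of $X_{\bar\pi}(x)$ whose singular values exceed $\|X_{\bar\pi}(x)\|_{S_1}/(\vartheta k)$. Its rank is at most $\vartheta k$, and
$$\|(I-\Pi)X_{\bar\pi}\|_{S_2}^2\le\|X_{\bar\pi}\|_{S_1}^2/(\vartheta k).$$

Call $(x,\mathsf P)$ *good* if $|\mathsf Pw|\ge|w|/2$ on the range of $\Pi(x)$. For a good pair, $|\Pi w|\le2|\mathsf Pw|+2|(I-\Pi)w|$ for all $w$, so $I-8\mathsf P\le9(I-\Pi)$. By (3.15), the good pairs contribute to (3.17) at most
$$9\,\|(I-\Pi)X_{\bar\pi}\|_{(2)}^2\le Ck^{-1+2\varepsilon}\cdot\frac1k\sum_{i\le2k}\|\zeta_i\|^2 .$$
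For the other pairs, bound the integrand by $\|X_{\pi(\mathsf P)}\|_{S_2}^2$. By Hölder's inequality and (3.16), they contribute at most
$$(2e^{-ck})^{1-2/u}\,\frac1k\sum_{i\le2k}\int\Big(\sum_a\bar\pi(a)|T_a\zeta_i|^u\Big)^{2/u}\le\frac Ck\cdot\frac1k\sum_{i\le2k}\|\zeta_i\|^2 .$$
Hence $\mathbb E\Delta\le C\mathcal Ek^{-1+2\varepsilon}$. By Markov's inequality, with probability at least $1-\beta$,
$$\Delta\le C(\mathcal E/\beta)k^{-1+2\varepsilon}\qquad\text{and}\qquad k^{-1}\sum_{i\le k}\|\zeta_i\|^2\le2\mathcal E/\beta .$$

*Step 4: sensitivities.* Apply Steps 1–3 to the larger class $\frac12\le a\le\kappa+\frac12$, which is a rescaling of the class with contrast $2\kappa+1$. For $|t|\le\frac12$, put $r(t)=U_{a+tb}-\hat U_{a+tb}$. Since $\partial_tT_{a+tb}=-T_{a+tb}bT_{a+tb}$, we have $\|r^{(n)}(t)\|\le C_n\sqrt{\mathcal E/\beta}$. The Landau–Kolmogorov inequality gives
$$\|r'(0)\|\le C_n\Big(\sup\|r\|+\sup\|r\|^{1-1/n}\sup\|r^{(n)}\|^{1/n}\Big).$$
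Take $n$ large and rename $\varepsilon$. □

**Corollary 18 (Minimizers and stationary points)** *Let $J$ be Lipschitz in its second argument on bounded subsets of $L^2(V\times\Omega)$, uniformly in $a$. On the event of Theorem 17,*
$$\sup_{a\in\mathcal A}|F_k(a)-F(a)|\le\epsilon_k:=C_Jk^{-1/2+\varepsilon},$$
*where $C_J$ also depends on $J$ and $\mathcal E/\beta$. So a global minimizer of $F_k$ on any subset of $\mathcal A$ is $2\epsilon_k$-optimal for $F$ there.*

*Suppose in addition that $J$ is differentiable on $L^\infty\times L^2$ near the admissible designs, with a derivative that is bounded and Lipschitz in the same sense. Then, after enlarging $C_J$, we have $|F_k'(a)b-F'(a)b|\le\epsilon_k\|b\|_\infty$. In particular, a stationary point $a$ of $F_k$ on a convex subset of $\mathcal A$ satisfies $F'(a)(\tilde a-a)\ge-\kappa\epsilon_k$ for all $\tilde a$ in that subset.*

*Proof* Combine Theorem 17 with the chain rule. □

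For loads with $\sup_v\|\xi_v\|<\infty$, this covers the mean–variance compliance. In the second moment, replace $t^2$ by a smooth compactly supported function that agrees with it on the range of the true compliances.

The expected compliance needs no coefficients at all.

**Corollary 19 (Expected compliance)** *Under Assumptions 1 and 2, for every $\varepsilon>0$,*
$$\mathbb E\sup_{a\in\mathcal A}\Big|\frac1k\sum_{i=1}^k\langle\zeta_i,T_a\zeta_i\rangle-\int_V\langle\xi_v,T_a\xi_v\rangle\,d\nu\Big|\le C\mathcal Ek^{-1/2+\varepsilon}.$$

*Proof* By symmetrization, the left side is at most $\frac2k\mathbb E\sup_a|\sum s_i\langle\zeta_i,T_a\zeta_i\rangle|$, with independent signs $s_i$. Fix the loads. For each sign vector $s$, choose an almost maximizing design $a(s)$, and let $\varsigma(s)$ be the sign of the corresponding sum.

Let $X(x)$ and $\Xi(x)$ have entries $2^{-k/2}T_{a(s)}\zeta_i(x)$ and $2^{-k/2}\varsigma(s)s_i\zeta_i(x)$, with rows indexed by $i$. The average over $s$ equals $\int\operatorname{tr}(X\Xi^*)$. The rows of $\Xi$ are orthogonal, so $\|\Xi(x)\|_{S_\infty}=\max_i|\zeta_i(x)|$. Now use (3.15), Cauchy–Schwarz, and the Gaussian bound $\mathbb E\max_i|\zeta_i(x)|^2\le C\log(2k)\,\mathbb E|\zeta_1(x)|^2$. □

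## 4 Optimality of the exponent

**Theorem 20 (Lower bound)** *Let Assumption 1 hold and let $\kappa>1$. There is $c>0$ such that, for every $k$, some load family with $\mathcal E=1$ has the following property. For any $k$ loads and any coefficients $c_i$, the approximation (1.2) satisfies*
$$\sup_{a\in\mathcal A}\|U_a-\hat U_a\|\ge ck^{-1/2}.$$

*Proof* Fix a cube $Q$ with $\overline{3Q}\subset\Omega$, and put $O=\Omega\setminus\overline{3Q}$. Let $\xi_0$ be the positive multiple of $1_QI$ with norm one. Let $y$ be its state for the constant design $a_0=\frac{\kappa+1}2\mathrm{Id}$, and let $e(y)$ be the symmetric gradient.

We claim that $e(y)\not\equiv0$ on $O$. Otherwise $y$ is a rigid motion on the connected set $O$, and hence zero there. Testing with a function equal to $x$ near $3Q$ gives $\int\operatorname{tr}\xi_0=\frac{\kappa+1}2\int\operatorname{div}y=0$, which is false. We can thus choose a unit vector $\omega$ with $e(y)\omega\not\equiv0$ on $O$.

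Consider the designs $a_m=a_0+\frac{\kappa-1}2\,1_O\cos(m\,\omega\cdot x)\,\mathrm{Id}$. If a subsequence of $1_OT_{a_m}\xi_0$ converged strongly, passing to the limit in the state equation would identify its limit as $1_O\nabla y$. Testing with $m^{-1}\sin(m\,\omega\cdot x)\varphi$, for $\varphi\in C_c^\infty(O;\mathbb R^d)$, would then give $\int e(y)\omega\cdot\varphi=0$. This is impossible.

So the bounded set $\{1_OT_a\xi_0:a\in\mathcal A\}$ is not relatively compact. It therefore contains, for some $c_1>0$, an element at distance at least $c_1$ from any given finite-dimensional subspace. Gram–Schmidt orthogonalization yields designs $b_1,b_2,\ldots\in\mathcal A$ and orthonormal loads $\xi_1,\xi_2,\dots$ supported in $O$ with
$$\langle T_{b_l}\xi_l,\xi_0\rangle\ge c_1 .$$

Give the first $n$ loads equal probability, and identify $H$ isometrically with $\mathbb R^n$. Then $U_a$ has rows $n^{-1/2}T_a\xi_j$. By Lemma 6(a), $1_QT_a1_O$ has bounded Hilbert–Schmidt norm, so $\|1_QU_a\|\le Cn^{-1/2}$.

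Let $\Pi(x)$ project onto the span of the $c_i(x,\cdot)$, so that $(I-\Pi)\hat U_a=0$. Let $\mathsf e_l$ be the $l$th unit vector. Testing $(I-\Pi)U_{b_l}$ with $\mathsf e_l\otimes\xi_0$ gives
$$\|U_{b_l}-\hat U_{b_l}\|\ge n^{-1/2}\Big(c_1-C\Big(\int|\Pi\mathsf e_l|^2|\xi_0|^2\Big)^{1/2}\Big).$$
The last integral has mean at most $k/n$ over $l$. Choosing $n$ as a sufficiently large fixed multiple of $k$ completes the proof. □

## 5 Conclusion and outlook

For elastic structures of bounded contrast, infinitely many load cases of finite mean energy can be discretized before the optimization begins. From $k$ superposed loads, all displacement gradients and their sensitivities are recovered in the mean square with error $O(k^{-1/2+\varepsilon})$, uniformly over all designs. No formula of type (1.2) achieves a better exponent than $1/2$ for all load families. Quadrature rules admit no such guarantee at any rate.

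The result has the following limitations.

- The coefficients $c_i$ are only shown to exist. Corollary 19 is directly implementable, but an efficient construction for general objectives remains open.
- The constant depends on $\kappa$ and $\varepsilon$ through the compactness argument in Lemma 14 and is not explicit. The theorem therefore does not supply a practical value of $k$ at the contrasts used in topology optimization.
- The states are exact solutions of the continuous problem, and the index $v$ enters only through the load. Finite element states and frequency-dependent operators are not covered.

It also remains open whether the factor $k^\varepsilon$ can be replaced by a power of $\log k$.

**Replication of results** No numerical data are used.
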